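\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{thm-restate}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Growth of Dataset Complexity with Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The information-theoretic definitions of overfitting and underfitting compare an algorithm's capacity with the expected length of the shortest program that fits its training set. We ask how this threshold can depend on the number of examples. Although two datasets of constant complexity can have an incompressible union, we prove that complexity is subadditive when any dataset is split at random. After rescaling, the continuous curves that arise are exactly the nondecreasing subadditive ones. In particular, one percent more data can double the complexity. When features are uniformly distributed, the curves are exactly the nondecreasing concave ones. We also bound the risk of the shortest program from both sides by slopes of the curve, and show that the cost of a new example can rise from $\sigma$ bits to order $\sigma\log(1/\sigma)$ bits, but no higher.
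\keywords{dataset complexity, overfitting, Kolmogorov complexity}
\end{abstract}

\section{\uppercase{Introduction}}

Whether a learning algorithm has too much or too little capacity depends on what it is asked to fit. Bashir et al.~\cite{bashir} make this precise using the dataset complexity $C_D$ of Li and Abu-Mostafa~\cite{li}, which is the length of the shortest program that maps each feature vector in $D$ to its label. In their framework, an algorithm overfits if it extracts more than $\E[C_D]$ bits from the data, and underfits if it cannot extract that many. Both definitions refer to one sample size. When more data arrive from the same source, the threshold moves. We ask how it can move. Does twice the data have at most twice the complexity? Does each new example cost less than the one before?

For the conditional Shannon entropy of the labels, both answers are yes. For $C_D$, even the first is in doubt. The positive examples of any dataset are fitted by a constant program, and so are the negative examples, yet the two halves together may need one bit per example. A program sees a single feature vector and is not told which half it came from.

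Existing results bound the curve $F(n)=\E[C_D]$ at one sample size $n$ at a time. Epstein~\cite{epstein} bounds it using the complexity of the target concept and the conditional entropy of the labels. Achille et al.~\cite{achille} find the asymptotic rate of a related two-part code. Manoj and Srebro~\cite{manoj} prove, for $b$-bit features, that
\begin{equation}\label{eq:known}
F(n)\le |p|+nH_2(R_{\D}(p))+O(\log nb)
\quad\text{and}\quad
r_n\le 1-2^{-F(n)/n}.
\end{equation}
Here $p$ is any fixed predictor, $R_{\D}$ is the risk, $H_2$ is the binary entropy, and $r_n$ is the expected risk of the shortest fitting program. The second inequality is a sharp form of Occam's razor~\cite{blumer}. Chaining the two still allows a doubling of the sample to multiply $F$ by a factor of order $\log(n/F(n))$. Vereshchagin and Vit\'anyi~\cite{vv04,vv10} determine all possible shapes of structure functions and rate-distortion curves, where the data stay fixed and the allowed model size varies. We know of no such result in which the sample size varies.

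We make three contributions.
\begin{enumerate}
\item We prove that dataset complexity is subadditive under random splits, for every dataset and with an exponential tail bound.
\item We determine the continuous shapes that $F$ can take. In general, monotonicity and subadditivity are the only constraints. For uniform features, the constraints are monotonicity and concavity.
\item We replace the average cost $F(n)/n$ in~\eqref{eq:known} by the marginal cost of an example, give a corresponding lower bound on the risk, and determine up to a constant factor how far the marginal cost can rise.
\end{enumerate}

Sections~\ref{sec:split}, \ref{sec:profiles} and~\ref{sec:marginal} treat these in turn, and the appendix contains complete proofs. We first fix notation.

\subsection{Programs, Datasets, and Sources}

Logarithms are in base two. Features are strings of $b\ge2$ bits, and a \emph{classifier} is a function $g:\{0,1\}^b\to\{0,1\}$. A \emph{dataset} is a finite sequence of feature-label pairs in which no feature receives both labels. A \emph{source} $\D$ draws a feature $x$ from a distribution $\nu$ and labels it $h(x)$. The target $h$ is an arbitrary classifier. It may be incompressible, so label noise that is drawn once per feature is allowed. We write $D_n$ for $n$ independent examples and $R_{\D}(g)=\Pr(g(x)\ne h(x))$.

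Fix a universal machine $M$. Universality means that for every machine $M'$, each partial function $M'(p,\cdot)$ equals $M(p',\cdot)$ for some $p'$ with $|p'|\le|p|+O_{M'}(1)$. A program $p$ \emph{fits} $d$ if $M(p,x)=y$ for every $(x,y)$ in $d$. It need not halt elsewhere. Its classifier $g_p$ takes the value $1$ where $M(p,\cdot)$ outputs $1$, and $0$ elsewhere. Constants in $O(\cdot)$ depend only on $M$ unless we say otherwise.

\begin{definition}[Complexity Curve]
The \textbf{complexity} $C_d$ is the length of a shortest program that fits $d$. The \textbf{complexity curve} of a source is $F(n)=\E[C_{D_n}]$.
\end{definition}

A look-up table shows that datasets with at most $n$ examples have complexity at most $\Lambda_n=n(b+1)+c_0$, for an integer constant $c_0$. Hence $C_d$ differs by $O(1)$ from the quantity in~\cite{bashir}, which adds the length of $M$ and takes a minimum with the raw size of the data. A program that fits a dataset fits all of its parts, so $F$ is nondecreasing.

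\section{\uppercase{Subadditivity under Random Splits}}\label{sec:split}

Splitting a dataset by label hides all of its complexity in the split itself. Our first theorem says that very few splits can hide a significant amount.

\begin{restatable}[Random Splitting]{theorem}{splitting}\label{thm:split}
Let $d$ be a dataset with $n=n_1+\dots+n_k$ examples, where all $n_j\ge1$. Split it uniformly at random into parts $d_1,\dots,d_k$ of these sizes. Then
\[
C_d\le-\log\E\big[2^{-(C_{d_1}+\dots+C_{d_k})}\big]+b+O(k\log nb).
\]
\end{restatable}

\textit{Proof sketch}: Choose $k$ programs at random, giving $p$ a weight proportional to $2^{-|p|}$. Then route each point of the feature space independently to program $j$ with probability $n_j/n$. Up to polynomial factors for each part, the resulting classifier fits $d$ with probability at least $\E[2^{-\sum_j C_{d_j}}]$. A coding lemma turns this probability into a program length. Describing one particular split could cost $n\log k$ bits. We avoid that cost because all splits contribute to the probability together. \qed

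\medskip
By Markov's inequality, the probability that $\sum_jC_{d_j}$ is less than $C_d-b-O(k\log nb)-u$ is at most $2^{-u}$. The parts of a randomly split i.i.d.\ sample are themselves i.i.d.\ samples, so Jensen's inequality gives the following.

\begin{corollary}[Subadditivity]\label{cor:sub}
For every source and $n=n_1+\dots+n_k$,
\[
F(n)\le F(n_1)+\dots+F(n_k)+b+O(k\log nb).
\]
In particular, $F(n)\le\lceil n/m\rceil\,\big(F(m)+O(\log nb)\big)+b$ for $1\le m\le n$.
\end{corollary}

This has a direct meaning for overfitting. The degree of overfitting in~\cite{bashir} is $I(G;D_m)-F(m)$, where $G$ is the algorithm's output. Suppose that we run the algorithm independently on $k$ disjoint batches and keep all $k$ models. The mutual information is multiplied by $k$. By Corollary~\ref{cor:sub}, the degree of overfitting of the ensemble is at least $k$ times that of one model, up to the additive error.

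\medskip\noindent
\textbf{Note:} The term $b$ pays for programs that fail to halt outside the dataset. If programs must output a label on every $b$-bit input, it disappears from Theorem~\ref{thm:split} and from Theorem~\ref{thm:risk} below. A term $\log b$ is unavoidable. Single examples have constant complexity, while some pairs have complexity at least $\log b-O(1)$, by an argument that~\cite{manoj} credits to Razborov.

\section{\uppercase{Growth Profiles}}\label{sec:profiles}

\subsection{Arbitrary Sources}

To ask whether $F$ obeys further laws, we view it at a scale where the additive errors vanish.

\begin{definition}[Growth Profile]
A continuous function $f:(0,\infty)\to[0,\infty)$ is a \textbf{growth profile} if there are sources with $b_j$-bit features and complexity curves $F_j$, integers $n_j\to\infty$, and numbers $a_j>0$ with $(b_j+\log n_j)/a_j\to0$, such that
\[
F_j(\lfloor tn_j\rfloor)/a_j\to f(t)\qquad\text{for every }t>0.
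\]
\end{definition}

\begin{restatable}[Characterization of Growth Profiles]{theorem}{profiles}\label{thm:profiles}
A continuous function $f:(0,\infty)\to[0,\infty)$ is a growth profile if and only if it is nondecreasing and $f(s+t)\le f(s)+f(t)$ for all $s,t>0$. Every such function arises with $b_j=(1+o(1))\log n_j$ and $a_j=n_j^{1-o(1)}$.
\end{restatable}

\textit{Proof sketch}: Necessity follows from Corollary~\ref{cor:sub}. For the converse, let the target be a disjunction of secret variables. Positive examples are rare and come in many types. For every set $A$ of types, one secret variable is true exactly on the types in $A$. We hide it among enough irrelevant variables that naming it costs $kf(|A|/m)$ bits. Fitting the data by a disjunction is then a set cover problem, as in~\cite{haussler}, and subadditivity makes the single set of observed types an optimal cover. A sunflower argument shows that an arbitrary classifier cannot do appreciably better. Placing many independent copies side by side turns this into a bound on program length. \qed

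\medskip
For an example, take $0<\delta<1$ and
\[
f_\delta(t)=\min_{j\in\{0,1,2,\dots\}}\big(j+(t-j)_+/\delta\big).
\]
This function is continuous, nondecreasing and subadditive. It equals $1$ on $[\delta,1]$ and $2$ at $1+\delta$. With $\delta=0.01$, the complexity stays nearly constant while the sample grows a hundredfold, and then nearly doubles when the sample grows by one more percent. Since $f_\delta(t)\to\lceil t\rceil$ as $\delta\to0$, the factor $\lceil n/m\rceil$ in Corollary~\ref{cor:sub} is optimal at every ratio $n/m$. Scaling capacity in proportion to the data therefore does not always prevent underfitting, but it falls short by at most a factor of two.

\subsection{Sources with Simple Features}

The sources just described have feature distributions that depend on the secret variables. Some such complexity is necessary. For a feature distribution $\nu$ with rational probabilities, let $K(\nu)$ be the length of its shortest self-delimiting description.

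\begin{restatable}[Concavity]{theorem}{concavity}\label{thm:concave}
Let $0\le m<n<N$ and write $n=\theta m+(1-\theta)N$. For every source with feature distribution $\nu$, whatever its target,
\[
\theta F(m)+(1-\theta)F(N)\le F(n)+K(\nu)+b+O(\log Nb).
\]
\end{restatable}

\textit{Proof sketch}: Consider all targets whose complexity at size $n$ is at most $\lceil F(n)\rceil$. Under any prior on these targets, the entropy of the labels given the features is concave in the sample size. We enumerate the targets and use multiplicative updates to build one weighting of classifiers that achieves the resulting code length for all of them. \qed

\begin{restatable}[Profiles with Uniform Features]{theorem}{uniformprofiles}\label{thm:uniform}
A continuous function $f:(0,\infty)\to[0,\infty)$ is a growth profile of sources with uniformly distributed features if and only if it is nondecreasing and concave.
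\end{restatable}

\section{\uppercase{Marginal Complexity Bounds}}\label{sec:marginal}

A growth profile does not record how many bits each example costs. We now restore this scale and relate it to generalization.

\subsection{Risk Bounds}

Let $r_n=\E[R_{\D}(g_p)]$, where $p$ is the lexicographically first shortest program that fits $D_n$.

\begin{restatable}[Risk and Marginal Complexity]{theorem}{riskslope}\label{thm:risk}
For every source and $0\le m<n<N$, with $\Delta=b+O(\log Nb)$,
\[
\log\frac1{1-r_n}\le\frac{F(n)-F(m)+\Delta}{n-m}
\qquad\text{and}\qquad
\frac{F(N)-F(n)-\Delta}{N-n}\le H_2(r_n).
\]
\end{restatable}

\textit{Proof sketch}: If inaccurate programs of a given length fit $n$ examples, then many more programs of that length fit the first $m$. This abundance yields a shorter program for the first $m$. For the second inequality, we flip the outputs of a program at random and sum over the $n$-element subsamples of $D_N$ on which it could have been trained. \qed

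\medskip
Taking $m=0$ recovers the Occam bound in~\eqref{eq:known}, up to $\Delta$. Other choices of $m$ can be much stronger. The parity sources in the proof of Theorem~\ref{thm:uniform} include ones for which $F(n/2)$ and $F(n)$ are both $(\frac12+o(1))n$. There,~\eqref{eq:known} gives only $r_n\le 1-2^{-1/2}+o(1)$, while Theorem~\ref{thm:risk} gives $r_n\to0$.

Eliminating $r_n$ from the two inequalities limits how far the slope can rise.

\begin{corollary}[Rebound Upper Bound]\label{cor:rebound}
If $F(n)-F(m)+\Delta\le\sigma(n-m)$ with $0<\sigma\le1$, then
\[
\frac{F(N)-F(n)-\Delta}{N-n}\le H_2(1-2^{-\sigma})=O\Big(\sigma\log\frac2\sigma\Big).
\]
\end{corollary}

\subsection{A Matching Lower Bound}

The logarithm in Corollary~\ref{cor:rebound} is needed, even when the target is a disjunction of two variables on each block of the feature space.

\begin{restatable}[Rebound Lower Bound]{theorem}{rebound}\label{thm:rebound}
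There is a constant $c>0$ with the following property. For every sufficiently small $\sigma>0$ and every sufficiently large power of two $B$, there are a source with $b=\log B+O_\sigma(1)$ and sizes $m<n<N$, with $m$, $n-m$ and $N-n$ all $\Theta_\sigma(B)$, such that
\[
\frac{F(n)-F(m)}{n-m}\le\sigma
\qquad\text{and}\qquad
\frac{F(N)-F(n)}{N-n}\ge c\,\sigma\log\frac1\sigma .
\]
\end{restatable}

Table~\ref{tab:laws} collects the results for the two classes of sources.

\begin{table}
\centering
\caption{Growth of expected dataset complexity, with additive errors omitted.}
\label{tab:laws}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Arbitrary features} & \textbf{Uniform features}\\
\hline
Nondecreasing profiles attained & all subadditive & all concave\\
Largest $F(n)/F(m)$, $n\ge m$ & $\lceil n/m\rceil$ & $n/m$\\
Largest slope after slope $\sigma$ & $\Theta(\sigma\log(1/\sigma))$ & at most $\sigma$\\
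\hline
\end{tabular}
\end{table}

\section{\uppercase{Conclusion}}

The threshold between underfitting and overfitting is nondecreasing and subadditive in the sample size, and after rescaling it obeys no other law. Diminishing returns can fail, but only to the extent that the feature distribution is hard to describe. On the absolute scale, the slopes of the curve bound the risk of the shortest program from both sides, and the slope can rise by at most a logarithmic factor.

Two quantitative questions remain. We do not know whether the additive term $b$ in Theorem~\ref{thm:split} can be reduced to $O(\log b)$ when programs may diverge outside the dataset. Also, the sources in Theorem~\ref{thm:profiles} need very large samples before they approximate a given profile, and we have not tried to find the smallest such samples.

\section*{\uppercase{Appendix}: Supplementary Proofs}

For a nonnegative weighting $Q$ of classifiers, $Q(d)$ denotes the total weight of those that fit $d$, and $|Q|$ denotes the total weight. A program is \emph{total} if it outputs a label on every $b$-bit input.

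\subsection*{From Weights to Programs}

Our first lemma is a form of the covering arguments of Vereshchagin and Vit\'anyi~\cite{vv10} and of Epstein and Levin~\cite{el}. We prove the version we need.

\begin{lemma}[Coding]\label{lem:coding}
Suppose that a procedure with a self-delimiting description of $a$ bits repeatedly adds positive rational weights to classifiers, which it lists as truth tables. Suppose that the description specifies an integer $W$ that bounds the total weight, and let $Q$ be the limiting weighting. Then every dataset $d$ with at most $n$ examples is fitted by a total program of length at most
\[
\log\big(W/Q(d)\big)+a+O(\log nb).
\]
\end{lemma}

\begin{proof}
Divide all weights by $W$, and let $\kappa=\lceil-\log Q(d)\rceil$. If $\kappa>\Lambda_n$, a look-up table suffices. Otherwise $\kappa$ can be described in $O(\log nb)$ bits. There are at most $S=2^{n(b+1)+1}$ datasets with at most $n$ examples. Put $\zeta=2^\kappa\ln(4S)$.

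We run the procedure and mark some classifiers as they receive weight. Call a dataset \emph{uncovered} if no marked classifier fits it. With $Q'$ the current weighting, define
\[
\Psi=\frac1{4S}\sum_{d'\text{ uncovered}}e^{\zeta Q'(d')}+\frac{\text{number of marks}}{4\zeta}+\frac{1-|Q'|}4 ,
\]
where $d'$ ranges over datasets with at most $n$ examples. All terms are nonnegative, and initially $\Psi\le1/2$.

Suppose that $g$ receives weight $\delta$, and imagine marking it with probability $1-e^{-\zeta\delta}$. The first term is then unchanged in expectation. The second grows by at most $\delta/4$ in expectation, and the third falls by $\delta/4$. So one of the two choices does not increase $\Psi$. At the $j$th step we can therefore compute a choice that increases $\Psi$ by at most $2^{-j-2}$. This keeps $\Psi\le3/4$ forever.

It follows that at most $3\zeta$ marks are made. If $d$ stayed uncovered, its contribution to $\Psi$ would tend to at least $e^{\zeta2^{-\kappa}}/(4S)=1$. Hence some marked classifier fits $d$. A total program computes it from the procedure, the numbers $n,b,\kappa$, and the index of the mark. The index takes $\kappa+O(\log nb)$ bits. \qed
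\end{proof}

\begin{lemma}[Randomized Editing]\label{lem:edit}
Let $\mathsf T$ be a randomized map from $k$-tuples of classifiers to classifiers, whose transition probabilities are rational and computable from $O(k\log nb)$ bits. Define
\[
Z(d)=\sum_{|p_1|,\dots,|p_k|\le\Lambda_n}2^{-|p_1|-\dots-|p_k|}\,
\Pr\big(\mathsf T(g_{p_1},\dots,g_{p_k})\text{ fits }d\big).
\]
Then $C_d\le-\log Z(d)+b+O(k\log nb)$ for every $d$ with at most $n$ examples.
\end{lemma}

\begin{proof}
Run all programs of length at most $\Lambda_n$ on all inputs in parallel. Approximate $g_p$ by the indicator of the inputs on which $p$ has so far output $1$. This approximation changes at most $2^b$ times and eventually equals $g_p$.

For each tuple, add $2^{-\sum_j|p_j|}$ times the output distribution of $\mathsf T$ on the current approximations. Do this at the start, and again whenever one of the tuple's approximations changes. The total weight is at most $(k2^b+1)(\Lambda_n+1)^k$, and the last addition for each tuple ensures $Q(d)\ge Z(d)$. Now apply Lemma~\ref{lem:coding}. \qed
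\end{proof}

If only total programs are admitted, we add weight once per tuple, when all of its programs have been found to be total. The factor $k2^b+1$ then disappears, which justifies the note in Section~\ref{sec:split}.

\subsection*{Inequalities for Complexity Curves}

\splitting*
\begin{proof}
Let $\mathsf T(g_1,\dots,g_k)$ take the value $g_j(x)$ with probability $n_j/n$, independently for each $x$. Write $d=((x_i,y_i))_{i\le n}$. Then
\[
\Pr\big(\mathsf T(g_1,\dots,g_k)\text{ fits }d\big)\ge\prod_{i=1}^n\sum_{j=1}^k\frac{n_j}n\,\one[g_j(x_i)=y_i].
\]
Equality holds when the features are distinct, and a repeated feature only adds factors of size at most one on the right.

The right side is the probability that each $g_j$ fits part $j$, when the indices $i$ are assigned to parts independently with probabilities $n_j/n$. The most likely vector of part sizes is $(n_1,\dots,n_k)$, so it has probability at least $(n+1)^{-k}$. Given these sizes, the split is uniform. Summing over programs gives
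\[
Z(d)\ge(n+1)^{-k}\,\E\prod_{j=1}^k\ \sum_{|p|\le\Lambda_n}2^{-|p|}\,\one[g_p\text{ fits }d_j]
\ge(n+1)^{-k}\,\E\big[2^{-\sum_jC_{d_j}}\big].
\]
Lemma~\ref{lem:edit} completes the proof. \qed
\end{proof}

\riskslope*
\begin{proof}
For the first inequality, use Lemma~\ref{lem:edit} with $k=1$ and $\mathsf T$ the identity. Let $D_m$ consist of the first $m$ examples of $D_n$. Put $\alpha_p=1-R_{\D}(g_p)$ and
\[
Y=\sum_{|p|\le\Lambda_n,\ \alpha_p>0}2^{-|p|}\,\alpha_p^{-(n-m)}\,\one[g_p\text{ fits }D_n].
\]
A fixed $g_p$ fits the last $n-m$ examples with probability $\alpha_p^{n-m}$. Hence $\E[Y\mid D_m]\le Z(D_m)$, and Jensen's inequality gives $\E\log Y\le\E\log Z(D_m)$. The shortest program for $D_n$ almost surely has $\alpha_p>0$. Keeping only its term and using Jensen's inequality again,
\[
\E\log Y\ge-F(n)+(n-m)\log\frac1{1-r_n}.
\]
Lemma~\ref{lem:edit} gives $F(m)\le-\E\log Z(D_m)+\Delta$, and the first inequality follows.

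For the second, use Lemma~\ref{lem:edit} with sample size $N$. Let $\mathsf T$ choose $\rho$ uniformly from $[0,1]$ and flip each value of its argument independently with probability $\rho$. Its transition probabilities are rational. If $g$ errs on $e$ examples of $D_N$, then $\mathsf T(g)$ fits $D_N$ with probability at least
\[
\int_0^1\rho^e(1-\rho)^{N-e}\,d\rho=\frac1{(N+1)\binom Ne}.
\]
For each set $I$ of $n$ indices, let $p_I$ be the first shortest program for the examples in $I$. Let $e_I$ be the number of errors of $g_{p_I}$ on $D_N$. A program with $e$ errors equals $p_I$ for at most $\binom{N-e}n$ sets $I$. Since $\binom Ne\binom{N-e}n=\binom Nn\binom{N-n}e$, we obtain
\[
Z(D_N)\ge\frac1{N+1}\sum_I\frac{2^{-|p_I|}}{\binom N{e_I}\binom{N-e_I}n}
=\frac1{N+1}\,\E_I\bigg[\frac{2^{-|p_I|}}{\binom{N-n}{e_I}}\bigg],
\]
where $I$ is uniform. Consequently,
\[
-\log Z(D_N)\le\E_I\Big[|p_I|+(N-n)H_2\Big(\frac{e_I}{N-n}\Big)\Big]+\log(N+1).
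\]
Over the draw of $D_N$, we have $\E|p_I|=F(n)$ and $\E e_I=(N-n)r_n$. Concavity of $H_2$ and Lemma~\ref{lem:edit} now give $F(N)\le F(n)+(N-n)H_2(r_n)+\Delta$. \qed
\end{proof}

\concavity*
\begin{proof}
Let $\mathcal H$ be the set of targets whose complexity curve under $\nu$ is at most $\lceil F(n)\rceil$ at size $n$. It contains the true target. It can be enumerated from $\nu$, $n$ and $\lceil F(n)\rceil$, because the current upper bounds on the finitely many integers $C_d$ eventually become exact. Put $A=\lceil F(n)\rceil+\lceil\log(\Lambda_n+1)\rceil$.

Let $D$ have $m$ examples with probability $\theta$, and $N$ examples otherwise. Write $\E_h$ for expectation when its features come from $\nu$ and its labels from $h$, and set
\[
L_h(Q)=\E_h[-\log Q(D)].
\]

Let $\pi$ be any probability distribution on $\mathcal H$. Draw a target from $\pi$, and let $\Phi(j)$ be the entropy of $j$ labels given their features. The increment $\Phi(j+1)-\Phi(j)$ is the entropy of one label given its feature and $j$ other examples. Conditioning reduces entropy, so $\Phi$ is concave. The labels of $D_n$ are determined by its features and its first shortest program. That program has length at most $\Lambda_n$ and expected length at most $\lceil F(n)\rceil$, so its entropy is at most $A$. Therefore
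\begin{equation}\label{eq:bayes}
\sum_h\pi(h)L_h(\pi)=\theta\Phi(m)+(1-\theta)\Phi(N)\le\Phi(n)\le A .
\end{equation}

We now build one weighting for all of $\mathcal H$, using the multiplicative method for online covering problems~\cite{buchbinder}. Let $Q_1$ give every classifier weight $\eta=2^{-2^b}$. At step $t$, search for $h_t\in\mathcal H$ with $L_{h_t}(Q_t)>A$. The search finds such a target if one exists. In that case, set
\[
Q_{t+1}(g)=Q_t(g)\big(1+\eta\gamma_t(g)\big),
\qquad
\gamma_t(g)=\E_{h_t}\bigg[\frac{\one[g\text{ fits }D]}{Q_t(D)}\bigg].
\]
All weights are rational. Since $\sum_gQ_t(g)\gamma_t(g)=1$, each step adds total weight $\eta$. Since $Q_t(D)\ge\eta$, we have $0\le\eta\gamma_t\le1$, and hence $\log(1+\eta\gamma_t)\ge\eta\gamma_t$.

Suppose that $T$ steps have been made, and let $\pi$ be the empirical distribution of $h_1,\dots,h_T$. Two applications of Jensen's inequality and~\eqref{eq:bayes} give
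\[
\sum_{t\le T}\sum_g\pi(g)\gamma_t(g)
=\sum_{t\le T}\E_{h_t}\frac{\pi(D)}{Q_t(D)}
\ge\sum_{t\le T}2^{A-L_{h_t}(\pi)}\ge T .
\]
It follows that
\[
\log(1+\eta T)\ge\sum_g\pi(g)\log Q_{T+1}(g)\ge-2^b+\eta T .
\]
This forces $1+\eta T\le2^{b+2}$. So only finitely many steps occur, and the final weighting $Q$ has $|Q|\le2^{b+2}$ and $L_h(Q)\le A$ for every $h\in\mathcal H$.

The procedure is described by $K(\nu)+O(\log Nb)$ bits. Apply Lemma~\ref{lem:coding} to $D$ and take expectations under the true target. \qed
\end{proof}

\subsection*{Constructing Sources}

All three constructions use independent copies of a finite \emph{block model}. Such a model consists of a random secret from a finite set and a distribution on a finite set of \emph{types}. Each value of the secret specifies a target on $b_0$-bit features, and a feature distribution for each type. To draw an example, we choose a type independently of the secret, draw a feature for that type, and label it by the target. All examples in a sample share the same secret.

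Let $\tau$ be the list of types in a sample. We call bounded nonnegative functions $\lo(\tau)$ and $\hi(\tau)$ \emph{valid} if the following hold.
\begin{enumerate}
\item[(a)] Every fixed classifier fits the sample with probability at most $2^{-\lo(\tau)}$, given $\tau$. The probability is over the secret and the features.
\item[(b)] Some rational probability distribution $Q$ on classifiers has $Q(d)\ge2^{-\hi(\tau)}$ for every $\tau$ and every possible sample $d$ with type list $\tau$.
\end{enumerate}
Let $\tau_\lambda$ be a list of independent types whose length is Poisson with mean $\lambda$. The numbers of occurrences of the different types in $\tau_\lambda$ are independent Poisson variables.

\begin{lemma}[Independent Blocks]\label{lem:blocks}
Fix a block model, valid functions $\lo$ and $\hi$, and finitely many values $\lambda>0$. For each power of two $B$ there is a source with $b=\log B+b_0$ such that, for each chosen $\lambda$ and as $B\to\infty$,
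\[
\E\lo(\tau_\lambda)-o(1)\le F(\lfloor\lambda B\rfloor)/B\le\E\hi(\tau_\lambda)+o(1).
\]
If the model has uniform features for every secret, then so does the source.
\end{lemma}

\begin{proof}
Give each of $B$ blocks its own secret. The source chooses a uniform block, draws an example from it, and prefixes the feature with the block number. In a sample $D$ of size $\lfloor\lambda B\rfloor$, let $\tau^i$ be the type list of block $i$. Its law does not depend on the secrets, and it tends to that of $\tau_\lambda$ in total variation.

Apply Lemma~\ref{lem:coding} to the product of $B$ copies of $Q$. For every choice of secrets, this gives $C_D\le\sum_i\hi(\tau^i)+O(\log B)$, with a constant that depends on the model and on $\lambda$. The upper bound follows.

For the lower bound, draw the secrets independently and put $\Sigma=\sum_i\lo(\tau^i)$. Given all block numbers and types, the blocks are independent. A fixed program therefore fits $D$ with conditional probability at most $2^{-\Sigma}$. A union bound over programs gives $\Pr(C_D\le\Sigma-u)\le2^{1-u}$, so $\E(\Sigma-C_D)_+\le3$. Sum this over the chosen values of $\lambda$, and fix secrets for which the conditional expectation of the sum is at most its mean. For these secrets, $F(\lfloor\lambda B\rfloor)\ge\E\Sigma-O(1)$ for each chosen $\lambda$, where the constant is three times the number of values. \qed
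\end{proof}

For Theorem~\ref{thm:profiles} we need a combinatorial lemma. It follows the sunflower argument of Erd\H{o}s and Rado~\cite{erdos}, as used in Razborov's method of approximations~\cite{razborov}. Let $\mu$ be the uniform distribution on subsets of a finite set $V$. A \emph{transversal} of a family $\mathcal F$ of subsets is a set that meets every member. Write $\mathcal F_Y=\{x\in\mathcal F:x\cap Y=\emptyset\}$.

\begin{lemma}[Cores]\label{lem:cores}
For every family $\mathcal F$, integer $q\ge1$ and real $w\ge0$, there is a list of at most $(1+q2^qw)^q$ sets $Y$, each with $\mu(\mathcal F_Y)\le2^{-w}$, such that every transversal of $\mathcal F$ with at most $q$ elements contains a set on the list.
\end{lemma}

\begin{proof}
Suppose that $\mu(\mathcal F_Y)>2^{-w}$. Take a maximal collection of pairwise disjoint transversals of $\mathcal F_Y$, each with at most $q$ elements. If there are $j$ of them, then $2^{-w}<(1-2^{-q})^j$, so $j\le2^qw$. Their union $U_Y$ has at most $q2^qw$ elements. By maximality, it meets every transversal of $\mathcal F_Y$ with at most $q$ elements.

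Grow a tree of depth at most $q$ from the root $\emptyset$. A node $Y$ with $\mu(\mathcal F_Y)\le2^{-w}$ is put on the list and has no children. Any other node with $|Y|<q$ has the children $Y\cup\{v\}$ for $v\in U_Y\setminus Y$. The tree has at most $(1+q2^qw)^q$ nodes.

Let $S$ be a transversal of $\mathcal F$ with $|S|\le q$, and let $Y\subseteq S$ be an unlisted node. Then $S\setminus Y$ is a transversal of $\mathcal F_Y$, so it meets $U_Y$. Thus $Y$ has a child contained in $S$. Descending from the root, we reach a listed subset of $S$. \qed
\end{proof}

\profiles*
\begin{proof}
Every profile is nondecreasing because every $F$ is. Subadditivity follows from Corollary~\ref{cor:sub}, since $\lfloor(s+t)n\rfloor\le\lfloor sn\rfloor+\lfloor tn\rfloor+1$ and $F(1)=O(1)$.

Conversely, let $f$ be continuous, nondecreasing and subadditive, and set $f(0)=0$. We use integer parameters $m$, $k$ and $L$, chosen large in that order.

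\emph{The model.} Let $U=\{1,\dots,m^2\}$. For each of the $q=2^{m^2}-1$ nonempty sets $A\subseteq U$, take a group $V_A$ of $2^{\lceil kf(|A|/m)\rceil}$ Boolean variables. Let $V$ be the disjoint union of the groups. A feature is an assignment to $V$, which we identify with its set of true variables. The secret $S$ consists of one variable $s_A$ from each group, chosen uniformly and independently. The target is the disjunction of the variables in $S$.

Type $0$ has probability $1-1/L$, and each type $u\in U$ has probability $1/(Lm^2)$. In an example of type $u\in U\cup\{0\}$, the variable $s_A$ is true exactly when $u\in A$. All other variables are independent fair bits. Thus the examples of type $0$ are the negative ones.

Given $\tau$, let $T\subseteq U$ be the set of nonzero types that occur, and let $N_0$ and $N_+$ count the negative and positive examples. Put $w=kf(|T|/m)$, so that $w\le kf(m)$.

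\emph{Upper bound.} Let $Q$ choose $A\subseteq U$ uniformly and return a uniform variable of $V_A$, or the constant $0$ if $A$ is empty. The sample is fitted by $s_T$, or by the constant $0$ if $T$ is empty. So $\hi(\tau)=w+m^2+1$ is valid.

\emph{Lower bound.} Fix a classifier $g$, let $\mathcal F=g^{-1}(1)$, and assume that
\begin{equation}\label{eq:negatives}
N_0\ge2^{|V|}kf(m).
\end{equation}
If some member of $\mathcal F$ is disjoint from $S$, then each negative example equals it with probability at least $2^{-|V|}$. Given such a secret, $g$ fits with probability at most $\exp(-N_02^{-|V|})\le2^{-w}$.

Otherwise $S$ is a transversal of $\mathcal F$, so it contains a set $Y$ from the list of Lemma~\ref{lem:cores}. That list depends only on $g$ and $\tau$. Fix $Y$ on the list. If $Y\subseteq S$ and $g$ fits, then all positive examples lie in $\mathcal F$, and one of two events occurs.
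\begin{itemize}
\item Some positive example lies in $\mathcal F_Y$. Given the secret, each example has density at most $2^q$ with respect to $\mu$. This event therefore has probability at most $N_+2^q2^{-w}$.
\item We have $Y\subseteq S$, and every positive example meets $Y$. This is possible only if $Y$ consists of one variable from each of some groups $V_{A_1},\dots,V_{A_j}$ with $T\subseteq A_1\cup\dots\cup A_j$. For such a $Y$, monotonicity and subadditivity give
\[
\Pr(Y\subseteq S)\le2^{-k\sum_if(|A_i|/m)}\le2^{-w}.
\]
\end{itemize}
Summing over the list,
\[
\Pr(g\text{ fits}\mid\tau)\le2^{-w}\Big(1+(1+N_+2^q)(1+q2^qw)^q\Big).
\]
We may therefore take $\lo(\tau)=\big(w-\log(1+N_+)-O_{m,f}(\log k)\big)_+$ when~\eqref{eq:negatives} holds, and $\lo(\tau)=0$ otherwise.

\emph{Passing to the limit.} Take $\lambda=tmL$. Then $N_+$ is Poisson with mean $tm$, and $|T|$ is binomial with parameters $m^2$ and $1-e^{-t/m}$. Neither law depends on $k$ or $L$. As $L\to\infty$, condition~\eqref{eq:negatives} holds with probability tending to one. Letting first $L\to\infty$ and then $k\to\infty$, we find that $\E\lo(\tau_\lambda)/k$ and $\E\hi(\tau_\lambda)/k$ both tend to $\E f(|T|/m)$.

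As $m\to\infty$, the variable $|T|/m$ has mean tending to $t$ and variance at most $t/m$. Since $f$ is continuous at $t$ and $f(x)\le f(1)(1+x)$, it follows that $\E f(|T|/m)\to f(t)$.

Enumerate the positive rationals. By Lemma~\ref{lem:blocks}, for each $j$ we can choose $m,k,L$ and then $B$ so that, with $n_j=BmL$ and $a_j=Bk$,
\[
\big|F_j(\lfloor tn_j\rfloor)/a_j-f(t)\big|\le1/j
\]
for the first $j$ rationals $t$. Monotonicity of $F_j$ and continuity of $f$ extend the convergence to all $t>0$. Since $B$ is chosen last, we can also ensure that $b_j=\log B+|V|=(1+o(1))\log n_j$ and $a_j=n_j^{1-o(1)}$. \qed
\end{proof}

\uniformprofiles*
\begin{proof}
The uniform distribution has $K(\nu)=O(\log b)$, so necessity follows from Theorem~\ref{thm:concave}.

Conversely, on any finite set of positive points, a nonnegative nondecreasing concave function agrees with a nonnegative combination of functions $\min(t,\theta)$. To see this, interpolate linearly through the origin and the given points, and continue with slope zero. By rounding the coefficients, we can approximate $f$ arbitrarily well on the finite set by
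\[
c\sum_{i=1}^\ell\min(t,\theta_i),
\]
where $c>0$, $\ell$ is a power of two, and the $\theta_i\ge0$ may repeat.

Let $m$ be large and put $m_i=\lfloor\theta_im\rfloor$. In our block model, a feature is a uniform pair $(i,z)$, where $i\le\ell$ and $z$ is a bit string of length $\max_i m_i$. The secret consists of independent uniform linear forms over $\mathbb F_2$, the $i$th in the first $m_i$ coordinates of $z$. The label of $(i,z)$ is the value of the $i$th form. The type of an example is its feature.

Given $\tau$, let $\rho_i$ be the rank of the vectors with index $i$, truncated to $m_i$ coordinates. The label vector is uniform over $2^{\sum_i\rho_i}$ possibilities. Hence $\lo=\hi=\sum_i\rho_i$ is valid, with $Q$ the law of the target.

For $\lambda=\ell tm$, each index receives a Poisson number of examples with mean $tm$. A uniform binary matrix has expected rank within $O(1)$ of its smaller dimension. Therefore $\E\rho_i/m\to\min(t,\theta_i)$ as $m\to\infty$. Apply Lemma~\ref{lem:blocks} with $n_j=B\ell m$ and $a_j=Bm/c$, and conclude as in the proof of Theorem~\ref{thm:profiles}. \qed
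\end{proof}

\rebound*
\begin{proof}
Let $J=2^k$ with $k$ large. A feature is a pair $(u,v)\in\{0,1\}^J\times\{0,1\}^J$. The secret is a uniform pair of indices $(i,j)$, and the target is $u_i\vee v_j$. The type is the pair $(u_i,v_j)$, and all other bits are independent and fair. The \emph{rare} types $01$ and $10$ each have probability $1/J$. The types $00$ and $11$ each have probability $1/2-1/J$. Write $N_{00},N_{01},N_{10},N_{11}$ for the type counts, and take
\[
\lambda_1=J/(2k),\qquad\lambda_2=J/k,\qquad\lambda_3=J.
\]

\emph{Upper bound.} Let $Q$ give weight $(1-1/k)/(2J)$ to each of the $2J$ variables, and weight $1/(kJ^2)$ to each disjunction $u_{i'}\vee v_{j'}$. If no rare type occurs, both $u_i$ and $v_j$ fit, so we may take $\hi=k+O(1/k)$. If exactly one of the rare types occurs, one of these variables fits, so we may take $\hi=k+1+O(1/k)$. Otherwise we take $\hi=2k+\log k$. At $\lambda_2$, the last two cases have probabilities at most $2/k$ and $1/k^2$. Thus
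\begin{equation}\label{eq:hi}
\E\hi(\tau_{\lambda_2})\le k+O(1/k).
\end{equation}

\emph{Lower bound.} Fix a classifier $g$. Under the uniform distribution on features, put
\[
\beta_i=\E[(2g-1)(2u_i-1)],\qquad\gamma_j=\E[(2g-1)(2v_j-1)].
\]
Bessel's inequality gives $\sum_i\beta_i^2+\sum_j\gamma_j^2\le1$. Given the secret, let $\alpha_{00},\alpha_{01},\alpha_{10},\alpha_{11}$ be the probabilities that $g$ outputs $1$ on the four types. Then $\alpha_{11}-\alpha_{00}=\beta_i+\gamma_j$, and $g$ fits with probability
\[
(1-\alpha_{00})^{N_{00}}\,\alpha_{01}^{N_{01}}\,\alpha_{10}^{N_{10}}\,\alpha_{11}^{N_{11}}.
\]
Assume that $N_{00},N_{11}\ge16k$. Every secret falls under one of three cases.
\begin{enumerate}
\item We have $\beta_i+\gamma_j<0.9$. Then $(1-\alpha_{00})\alpha_{11}\le0.95^2$, and $g$ fits with probability at most $0.95^{32k}\le J^{-2}$.
\item Both $\beta_i$ and $\gamma_j$ are at least $0.1$. At most $100$ variables have such a coefficient, so this case has probability $O(J^{-2})$.
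\item One of $\beta_i,\gamma_j$ exceeds $0.8$. At most one of the $2J$ variables has such a coefficient. By symmetry, suppose that it is $u_{i^*}$. This case requires $i=i^*$, which has probability $1/J$.
\end{enumerate}
Hence $g$ fits with probability at most $1/J+O(J^{-2})$, and we may take $\lo=k-O(1/J)$.

Now suppose also that $N_{00}\ge J/4$ and that both rare types occur. In the third case, the probability that $g$ fits is at most
\[
(1-\alpha_{00})^{N_{00}}\alpha_{01}
\le(1-\alpha_{00})^{N_{00}}\alpha_{00}+|\alpha_{01}-\alpha_{00}|
\le\frac4J+|\alpha_{01}-\alpha_{00}|.
\]
Here $\alpha_{01}-\alpha_{00}=\E[(2g-1)(2v_j-1)\mid u_{i^*}=0]$. By Bessel's inequality, the average of its absolute value over $j$ is at most $J^{-1/2}$. The three cases together now contribute $O(J^{-3/2})$, so we may take $\lo=\frac32k-O(1)$. When $N_{00}$ or $N_{11}$ is below $16k$, we take $\lo=0$.

At $\lambda_1$, Chebyshev's inequality shows that $N_{00},N_{11}\ge16k$ except with probability $O(k/J)$. At $\lambda_3$, both counts are at least $J/4$ except with probability $O(1/J)$, and both rare types occur with probability $(1-e^{-1})^2>0.39$. For large $k$, therefore,
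\begin{equation}\label{eq:lo}
\E\lo(\tau_{\lambda_1})\ge k-O(1/k),\qquad\E\lo(\tau_{\lambda_3})\ge1.15\,k.
\end{equation}

\emph{The slopes.} Apply Lemma~\ref{lem:blocks} with $m=\lfloor\lambda_1B\rfloor$, $n=\lfloor\lambda_2B\rfloor$ and $N=\lambda_3B$. By~\eqref{eq:hi} and~\eqref{eq:lo}, there is an absolute constant $c_1\ge1$ such that, for large $B$,
\[
\frac{F(n)-F(m)}{n-m}\le\frac{c_1}J
\qquad\text{and}\qquad
\frac{F(N)-F(n)}{N-n}\ge\frac k{10J}.
\]
Let $J$ be the least power of two with $c_1/J\le\sigma$. Then $k\ge\log(1/\sigma)$ and $1/J>\sigma/(2c_1)$, so the theorem holds with $c=1/(20c_1)$. \qed
\end{proof}

\end{document}
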